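\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{An Elementary Proof of the Validity of a Variable Importance Test for Time to Event Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} The importance of a covariate for predicting a right-censored time can be tested with a sign statistic built on Kaplan-Meier weights. Cwiling, Perduca and Bouaziz introduced this test and derived its limit distribution from the theory of Kaplan-Meier integrals and of counting processes. In this paper, we give a short proof which needs neither theory. On a fine grid, the estimation error telescopes into a finite sum of orthogonal terms. One second moment calculation then gives consistency, the reduction to independent summands and the variance. The proof allows arbitrary ties. It also shows that a sign has to be changed in the original variance estimator, which otherwise makes the procedure conservative.

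\bigskip

\section{Introduction}

When a learning model is used to predict a time to event, it is natural to ask which covariates improve its predictions. The leave-one-covariate-out (LOCO) approach answers this question by comparing the errors made with and without a given covariate \citep[see][]{lei}. \citet{cpb}, hereafter CPB, adapted it to estimators of the restricted mean survival time (RMST), using Inverse Probability Censoring Weighting (IPCW). Their Theorem~3 justifies the resulting test and confidence interval, and most of their technical work is devoted to it. Their proof quotes the i.i.d.\ representation, the variance and the consistency of Kaplan-Meier integrals with covariates \citep[see][]{lopez}, as well as the martingale expansion of the Kaplan-Meier estimator \citep[see][]{abgk}. It then computes the covariance between the two expansions.

Several routes to the underlying central limit theorem are known. \citet{stute95,stute96} used expansions in $U$-statistics. \citet{akritas}, whose work is the closest to ours, combined the stochastic integrals of \citet{gill} with identities of \citet{ej}, and obtained a simple variance formula which allows atoms. One can also apply the functional delta method to the product integral \citep[see][]{gj}. Recently, \citet{mao} linearized the Aalen-Johansen estimator by means of an exact IPCW identity, with a remainder controlled through a Donsker class. Each of these routes rests on a substantial theory: $U$-statistics, martingales in continuous time, or weak convergence of empirical processes.

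In this work, we prove the result of CPB with finite sums only. Kaplan-Meier weights depend only on the order of the observations, so nothing is lost by working on a grid that separates them. We follow along this grid the conditional mean of each individual's outcome given its past. The estimation error is exactly a weighted sum of the increments of these conditional means, and the terms of this sum are orthogonal. Apart from basic facts such as Slutsky's lemma, we use only the Glivenko-Cantelli theorem and the central limit theorem for bounded independent variables.

The ingredients have a history. Viewing the product-limit estimator as a life table with short intervals goes back to \citet{km}; see also \citet{bc}. Our telescoping identity is a discrete form, with covariates, of the representation of \citet{gill}. The link between conditional means and counting process martingales appears in \citet{rw}. Our contribution is the short proof obtained by putting these ideas together.

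Theorem~3 of CPB cannot hold exactly as printed, since a sign and an inequality are reversed. We prove the corrected statement, along with the more general Proposition~1 of CPB, and we determine what the printed procedure does. We also give a direct proof of their Theorem~2, on prediction intervals. Their Theorem~1, for which they refer to the argument of \citet{gs}, is not considered here.

Section~\ref{sec::notations} sets the notations. The results on variable importance and on prediction intervals are stated in Sections~\ref{sec::vimp} and~\ref{sec::pred}, and discussed in Section~\ref{sec::conclusion}. All proofs are in Section~\ref{sec::proofs}.

\section{Notations and assumptions}\label{sec::notations}

Let $T^*\geq0$ be an event time, $C\geq0$ a censoring time and $Z\in\Rbb^d$ a vector of covariates. We observe $n$ independent copies of $(T,\delta,Z)$, where $T=T^*\wedge C$ and $\delta=\ind{T^*\leq C}$. Predictors are trained on a separate, independent sample $D_{n_1}$, so that our $n$ is the $n_2$ of CPB. The distribution functions of $T^*$ and $C$ are $F$ and $G$, and we set $S=1-F$ and $w=1/(1-G)$. For a function $g$ of time, we write $g_-(t)=g(t-)$.

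As in CPB, the horizon $\tau>0$ lies strictly below the upper end of the support of $T$, so that
\[
c:=\Prob(T>\tau)>0 .
\]
Except for prediction intervals, we assume $C\indep(T^*,Z)$, and $F(\tau)>0$ so that we can condition on $T^*\leq\tau$. Note that $S\geq c$ and $1\leq w\leq1/c$ up to time $\tau$.

At an observed time $u$, let $y_u$, $d_u$ and $e_u$ be the numbers of individuals at risk, of events and of censorings. The Kaplan-Meier estimators are
\[
\hat S(t)=\prod_{u\leq t}\Big(1-\frac{d_u}{y_u}\Big),\qquad
1-\hat G(t)=\prod_{u\leq t}\Big(1-\frac{e_u}{y_u-d_u}\Big),
\]
with $0/0=0$. Thus events precede censorings in case of a tie, as in the definition of $\delta$. We set $\hat w=1/(1-\hat G)$ and $\hat Y(t)=n^{-1}\sum_i\ind{T_i\geq t}$. The censoring weights are
\begin{equation}\label{eq::weights}
\hat\omega_i=\frac{\ind{T_i\leq\tau}\delta_i}{1-\hat G(T_i-)}+\frac{\ind{T_i>\tau}}{1-\hat G(\tau)} .
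\end{equation}
For a bounded measurable function $f(t,z)$, we define
\[
I(f)=\Esp\big[f(T^*,Z)\ind{T^*\leq\tau}\big],\qquad
\hat I(f)=\frac1n\sum_{i=1}^n f(T_i,Z_i)\ind{T_i\leq\tau}\,\hat\omega_i .
\]
We write $I(f;A)$ and $\hat I(f;A)$ when $f$ is multiplied by $\ind{t\in A}$.

We need two algebraic facts \citep[see][]{sd}: for $s<t\leq\tau$,
\begin{equation}\label{eq::km}
\hat S(t)\big(1-\hat G(t)\big)=\hat Y(t+),\qquad \hat I\big(1;(s,t]\big)=\hat S(s)-\hat S(t).
\end{equation}
The first holds because the two factors at $u$ multiply to $(y_u-d_u-e_u)/y_u$. It shows that the drop $\hat S(u-)d_u/y_u$ of $\hat S$ at $u$ equals $\hat w(u-)d_u/n$, which gives the second. In particular $\hat I(1)=1-\hat S(\tau)\leq1$. A statistic which is undefined on an event of vanishing probability may be given any value there.

\section{Variable importance}\label{sec::vimp}

\subsection{The test and its validity}

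Let $D_{n_1}$ be fixed, and let $\hat\mu$ and $\hat\mu^{(-k)}$ be RMST predictors trained on it with and without the $k$th covariate. Define
\[
\Phi_k(t,z)=\ind{|t-\hat\mu^{(-k)}(z)|\geq|t-\hat\mu(z)|,\ t\leq\tau},\qquad
p_k=\Esp\big[\Phi_k(T^*,Z)\mid T^*\leq\tau\big].
\]
The problem is to test $H_0:p_k\leq1/2$ against $H_1:p_k>1/2$. More generally, for any bounded measurable $\Phi$ vanishing for $t>\tau$, we set
\begin{equation}\label{eq::sigma}
\theta=\frac{I(\Phi)}{I(1)},\qquad
r(t)=\frac{I\big(\Phi;(t,\tau]\big)+\theta S(\tau)}{S(t)},\qquad
\sigma^2=\frac{I\big(w_-(\Phi-r_-)(\Phi-r)\big)}{I(1)^2}.
\end{equation}
Replacing $I$, $S$, $w$ with $\hat I$, $\hat S$, $\hat w$ throughout defines $\hat\theta$, $\hat r$ and $\hat\sigma^2$. For $\Phi=\Phi_k$ we have $\theta=p_k$, and $\hat p_k:=\hat\theta$ is the estimator of CPB. Their variance estimator has the form
\begin{equation}\label{eq::cpb}
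\tilde\sigma_\eta^2=\frac{1}{n\hat I(1)^2}\sum_{i:\,T_i\leq\tau}\bigg(\Phi_i\hat\omega_i
-\frac{\delta_i}{n\hat Y(T_i)}\sum_{j=1}^n\Big(\ind{T_i\leq T_j}+\eta\,\frac{\hat S(\tau)}{1-\hat S(\tau)}\Big)\Phi_j\hat\omega_j\bigg)^2,
\end{equation}
where, in this display only, $\Phi_i$ stands for $\Phi(T_i,Z_i)$. It is printed with $\eta=-1$, whereas the sign which agrees with their own formula for the variance is $\eta=+1$.

\begin{thm}\label{thm::main}
Let $C\indep(T^*,Z)$, $\Phi=\Phi_k$ and $0<p_k<1$. Then
\[
\sqrt n\,(\hat p_k-p_k)/\hat\sigma\xrightarrow[n\to\infty]{}\N(0,1)\quad\text{in distribution.}
\]
The test statistic $\Tn=\sqrt n(\hat p_k-1/2)/\hat\sigma$ is therefore asymptotically standard normal when $p_k=1/2$. With $z_\beta$ the $\beta$-quantile of $\N(0,1)$, we have for all $\alpha\in(0,1)$
\[
\lim_{n\to\infty}\Prob(\Tn>z_{1-\alpha})=
\begin{cases}0&\text{if }p_k<1/2,\\ \alpha&\text{if }p_k=1/2,\\ 1&\text{if }p_k>1/2,\end{cases}
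\qquad
\lim_{n\to\infty}\Prob\Big(p_k\in\Big[\hat p_k\pm\frac{\hat\sigma z_{1-\alpha/2}}{\sqrt n}\Big]\Big)=1-\alpha .
\]
If $T^*$ has no atom in $[0,\tau]$, all of this also holds with $\tilde\sigma_{+1}$ in place of $\hat\sigma$.
\end{thm}

\subsection{Comparison with the original statement}

\begin{rk}
CPB state that the limiting rejection probability under $H_0$ is at least $\alpha$. By Theorem~\ref{thm::main} it is at most $\alpha$, as required of a test, with equality at $p_k=1/2$. The cases $p_k\in\{0,1\}$ are degenerate (see Remark~4 of CPB for $p_k=1$): then $\hat p_k=p_k$ almost surely whenever it is defined. For $p_k=0$ the variance estimators vanish, $\Tn=-\infty$, and the test does not reject.
\end{rk}

\begin{rk}\label{rk::sign}
The change of sign is necessary. If $T^*$ has no atom in $[0,\tau]$ and $0<p_k<1$, then $\tilde\sigma^2_{-1}$ converges in probability to a limit which is at least
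\[
\sigma^2+4p_k^2\,S(\tau)/F(\tau).
\]
For $\alpha<1/2$ the printed test thus keeps its level but is conservative, and the limiting coverage of the printed interval is strictly greater than $1-\alpha$.
\end{rk}

\begin{rk}
Without atoms, $r_-=r$ and $\sigma^2=I(w_-(\Phi-r)^2)/F(\tau)^2$, which is the formula in Proposition~1 of CPB. The absence of atoms is implicit in that formula and in~\eqref{eq::cpb}. For example, take $T^*$ uniform on $\{1,2,3\}$, no censoring, $\tau=2$ and $\Phi=\ind{t=1}$. The true variance is $\sigma^2=3/8$, while that formula gives $39/64$ and $\tilde\sigma_{+1}^2$ tends to $15/64$. The estimator $\hat\sigma^2$ needs no such restriction.
\end{rk}

\section{Prediction intervals}\label{sec::pred}

In this section the censoring may depend on the covariates. The weights~\eqref{eq::weights} are computed with any estimator $\hat G(\cdot\mid Z_i)$ of the conditional distribution function of $C$, possibly fitted on all the data, and $n_1$ may vary with $n$. Let $R_i=|T_i\wedge\tau-\hat\mu(Z_i)|$, and let $\hat q$ be the $(1-\alpha)$-quantile of the distribution
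\[
\hat\nu(B)=\sum_{i=1}^n\hat\omega_i\ind{R_i\in B}\Big/\sum_{i=1}^n\hat\omega_i .
\]
The split conformal interval of CPB is $[\hat\mu(Z)\pm\hat q]$. It covers the restricted time of a new individual when $R^*:=|T^*\wedge\tau-\hat\mu(Z)|\leq\hat q$.

\begin{thm}\label{thm::pred}
Suppose that $T^*\indep C\mid Z$, that $1-G(\tau\mid Z)\geq\epsilon$ a.s.\ for some $\epsilon>0$, and that $\sup_{t\leq\tau,z}|\hat G(t\mid z)-G(t\mid z)|\to0$ in probability. Then $\liminf_n\Prob(R^*\leq\hat q)\geq1-\alpha$. If the distribution of $R^*$ given $D_{n_1}$ is continuous, then $\Prob(R^*\leq\hat q)\to1-\alpha$.
\end{thm}

\begin{rk}
The lower bound $\epsilon$ is not listed in Theorem~2 of CPB, but such a bound is used in the proof of their Lemma~2. We read their first limit as a lower limit.
\end{rk}

\section{Conclusion}\label{sec::conclusion}

The LOCO test for censored data can be justified without any prior asymptotic result on the Kaplan-Meier estimator. Three choices make the proof short.
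\begin{enumerate}
\item Centering $\Phi$ at $\theta$ turns the ratio $\hat\theta$ into a single weighted sum, so that no covariance has to be computed.
\item On a grid which separates the data, the error of this sum telescopes, with no remainder and no hazard function.
\item One second moment bound serves twice: first for consistency, then to replace the estimated weights with the true ones.
\end{enumerate}
Like CPB, we consider bounded functions and a horizon with $\Prob(T>\tau)>0$. The theorems of \citet{stute95} and \citet{akritas} also cover unbounded functions on the whole support, which our argument does not address.

\section{Technical proofs}\label{sec::proofs}

\subsection{Proofs for Section~\ref{sec::vimp}}

For each $n$, choose a deterministic grid $-1=t_0<t_1<\dots<t_L=\tau$, with cells $J_l=(t_{l-1},t_l]$. The smallest nonzero distance between the times $T_1^*,C_1,\dots,T_n^*,C_n$ is a positive random variable (infinite if they all coincide). We take the mesh to be at most $1/n$, and smaller than this distance with probability at least $1-1/n$. Then the event
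\[
E_n=\big\{\text{no cell contains two different values of these $2n$ times, and }\hat Y(\tau+)\geq c/2\big\}
\]
has probability tending to one. Let $a_l=w(t_{l-1})$ and $\hat a_l=\hat w(t_{l-1})\wedge(2/c)$. By~\eqref{eq::km}, $\hat a_l=\hat w(t_{l-1})$ on $E_n$.

Fix a bounded measurable $f$. Let $\xi=f(T^*,Z)\ind{T^*\leq\tau}$ and
\[
m(t)=\Esp[\xi\mid T^*>t]=I\big(f;(t,\tau]\big)/S(t),\qquad -1\leq t\leq\tau .
\]
Since $S\geq c$, the function $m$ is right-continuous and of bounded variation. With $m_l=m(t_l)$, we have $m_0=I(f)$ and $m_L=0$. The conditional mean of $\xi_i$ at time $t_l$ is $\xi_i$ if $T_i^*\leq t_l$, and $m_l$ otherwise. Its increment over $J_l$ is
\begin{equation}\label{eq::D}
D_{il}=(\xi_i-m_l)\ind{T_i^*\in J_l}+(m_l-m_{l-1})\ind{T_i^*>t_{l-1}},
\end{equation}
and $\sum_lD_{il}=\xi_i-I(f)$. For coefficients $b=(b_1,\dots,b_L)$, we set
\[
U(b)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{l=1}^Lb_l\,\ind{C_i>t_{l-1}}\,D_{il}.
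\]

\begin{lemma}\label{lem::identity}
On $E_n$, we have $\sqrt n\big(\hat I(f)-I(f)\big)=U(\hat a)$.
\end{lemma}

\begin{proof}
On $E_n$, if $T_i^*\in J_l$, no censoring time lies in $(t_{l-1},T_i^*)$. Hence the individuals with $T_i^*\in J_l$ and $C_i>t_{l-1}$ are exactly those with an observed event in $J_l$, and each has weight $\hat\omega_i=\hat a_l$. By~\eqref{eq::D} and then~\eqref{eq::km},
\begin{align*}
\frac{\hat a_l}{n}\sum_{i=1}^n\ind{C_i>t_{l-1}}D_{il}
&=\hat I(f;J_l)-m_l\,\hat I(1;J_l)+(m_l-m_{l-1})\,\hat a_l\hat Y(t_{l-1}+)\\
&=\hat I(f;J_l)+m_l\hat S(t_l)-m_{l-1}\hat S(t_{l-1}).
\end{align*}
The sum over $l$ telescopes to $\hat I(f)-I(f)$.
\end{proof}

Let $\F_l$ be the $\sigma$-field which reveals all the $C_i$, the set of indices $i$ such that $T_i^*\leq t_l$, and the pairs $(T_i^*,Z_i)$ for those indices. Then $D_{il}$ is $\F_l$-measurable and $\hat a_l$ is $\F_{l-1}$-measurable.

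\begin{lemma}\label{lem::moment}
If each $b_l$ is bounded and $\F_{l-1}$-measurable, then
\begin{equation}\label{eq::bound}
\Esp[U(b)^2]\leq c^{-1}\,\Var(\xi)\,\max_l\Esp[b_l^2].
\end{equation}
Moreover, $\Esp[U(a)^2]\to V(f):=I\big(w_-(f-m_-)(f-m)\big)$, and $V(f)\geq\Var(\xi)$.
\end{lemma}

\begin{proof}
Let $v_l=\Esp[D_{1l}^2]$. Since $C\indep(T^*,Z)$, given $\F_{l-1}$ the pairs $(T_i^*,Z_i)$ with $T_i^*>t_{l-1}$ are independent, each with the law of $(T^*,Z)$ given $T^*>t_{l-1}$. By the definition of $m$ and the tower property, $D_{1l},\dots,D_{nl}$ are thus conditionally independent and centered, with variances $\ind{T_i^*>t_{l-1}}v_l/S(t_{l-1})$. It follows that the $D_{il}$ are orthogonal, and so are the $nL$ terms of $U(b)$. Therefore
\[
\sum_lv_l=\Var(\xi),\qquad
\Esp[U(b)^2]=\sum_l\Esp\big[b_l^2\,\hat Y(t_{l-1}+)\big]\frac{v_l}{S(t_{l-1})},
\]
which gives~\eqref{eq::bound}. As $\Esp[\hat Y(t+)]=S(t)/w(t)$, it also gives $\Esp[U(a)^2]=\sum_la_lv_l\geq\Var(\xi)$.

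To compute $v_l$, multiply~\eqref{eq::D} by $D_{il}$ and take expectations. The second term contributes $(m_l-m_{l-1})\Esp[D_{il}]=0$, and $D_{il}=\xi_i-m_{l-1}$ when $T_i^*\in J_l$. Hence
\[
\sum_la_lv_l=\Esp\Big[\sum_l\ind{T^*\in J_l}\,w(t_{l-1})\big(\xi-m(t_{l-1})\big)\big(\xi-m(t_l)\big)\Big].
\]
The endpoints of the cell containing $T^*$ satisfy $t_{l-1}<T^*\leq t_l$ and tend to $T^*$. By bounded convergence, the limit is $V(f)$.
\end{proof}

\begin{lemma}\label{lem::clt}
For every bounded measurable $f$:
\begin{enumerate}
\item[(i)] $\hat I(f;A)\to I(f;A)$ uniformly over intervals $A$, and $\hat S\to S$, $\hat w\to w$ uniformly on $[-1,\tau]$, all in probability;
\item[(ii)] $\sqrt n\big(\hat I(f)-I(f)\big)\to\N(0,V(f))$ in distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem::identity} and~\eqref{eq::bound} with $b=\hat a$ give $\hat I(f)\to I(f)$ in probability for every bounded $f$, hence $\hat I(f;A)\to I(f;A)$ for each $A$. For uniformity we may assume $f\geq0$. Partition $[0,\tau]$ into finitely many points and open intervals, each of the open intervals having $I(f;\cdot)$-mass at most $\varepsilon$. By monotonicity, the absolute error on any interval is at most $2\varepsilon$ plus the sum of the absolute errors on these pieces, which proves the first claim. The case $f=1$ gives $\hat S\to S$. Finally $\hat w(t)=\hat S(t)/\hat Y(t+)$ on $E_n$, and $\hat Y(t+)\to S(t)/w(t)\geq c$ uniformly by the Glivenko-Cantelli theorem.

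(ii) By (i), $\max_l|\hat a_l-a_l|\to0$ in probability, and this maximum is at most $2/c$. So~\eqref{eq::bound} with $b=\hat a-a$ shows that $U(\hat a)-U(a)\to0$ in $L^2$. Now $\sqrt n\,U(a)$ is a sum of $n$ i.i.d.\ centered variables, whose variance tends to $V(f)$. By~\eqref{eq::D}, they are bounded by $c^{-1}(2\sup|f|+\mathrm{TV}(m))$, where $\mathrm{TV}$ denotes total variation. This bound does not depend on $n$, so Lindeberg's theorem gives $U(a)\to\N(0,V(f))$, the case $V(f)=0$ being immediate. We conclude with Lemma~\ref{lem::identity}.
\end{proof}

We can now prove Proposition~1 of CPB, with the sign corrected and with atoms allowed.

\begin{prop}\label{prop::clt}
Let $\Phi$ be bounded, measurable and zero for $t>\tau$. Then $\sqrt n(\hat\theta-\theta)\to\N(0,\sigma^2)$ in distribution, $\hat\sigma^2\to\sigma^2$ in probability, and
\[
\sigma^2\geq\Var\big(\Phi(T^*,Z)\mid T^*\leq\tau\big)/F(\tau).
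\]
If $T^*$ has no atom in $[0,\tau]$, then also $\tilde\sigma_{+1}^2\to\sigma^2$ in probability.
\end{prop}

\begin{proof}
Take $f=\Phi-\theta$. Then $I(f)=0$ and $\hat\theta-\theta=\hat I(f)/\hat I(1)$. Also $m=r-\theta$, so that $f-m=\Phi-r$ and $\sigma^2=V(f)/I(1)^2$. The convergence in distribution follows from Lemma~\ref{lem::clt}, and the lower bound from $V(f)\geq\Var(\xi)=I\big((\Phi-\theta)^2\big)$.

If random functions $\hat g$ converge uniformly in probability to a bounded function $g$, then, since $\hat I(1)\leq1$,
\begin{equation}\label{eq::plugin}
|\hat I(\hat g)-I(g)|\leq\sup|\hat g-g|+|\hat I(g)-I(g)|\to0\quad\text{in probability.}
\end{equation}
By Lemma~\ref{lem::clt}(i), the functions $\hat w$, $\hat S$, $\hat r$ converge uniformly, and hence so do their left limits. This proves $\hat\sigma^2\to\sigma^2$. Finally, \eqref{eq::km} gives $\delta_i/\hat Y(T_i)=\hat\omega_i/\hat S(T_i-)$ for $T_i\leq\tau$, so~\eqref{eq::cpb} reads
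\begin{equation}\label{eq::cpb2}
\tilde\sigma_\eta^2=\hat I(1)^{-2}\,\hat I\Big(\hat w_-\big(\Phi-\hat r_-+(1-\eta)\,\hat\theta\hat S(\tau)/\hat S_-\big)^2\Big).
\end{equation}
By~\eqref{eq::plugin}, this converges to the same expression without hats, which is $\sigma^2$ when $\eta=+1$ and $r_-=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::main}]
For $\Phi=\Phi_k$, Proposition~\ref{prop::clt} gives $\sigma^2\geq p_k(1-p_k)/F(\tau)>0$. The normal limit and the coverage follow by Slutsky's lemma. The statistic $\Tn$ differs from $\sqrt n(\hat p_k-p_k)/\hat\sigma$ by $\sqrt n(p_k-1/2)/\hat\sigma$, which tends to $-\infty$, equals $0$ or tends to $+\infty$ in the three cases. The same argument applies to $\tilde\sigma_{+1}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rk::sign}]
Let $h(t)=I(\Phi_k;(t,\tau])/S(t)$. This function is continuous and nonnegative, with $h(0)=p_kF(\tau)$ and $h(\tau)=0$. By~\eqref{eq::cpb2}, $\tilde\sigma_\eta^2$ tends to $F(\tau)^{-2}I\big(w_-(\Phi_k-h-\eta p_kS(\tau)/S)^2\big)$. The limits for $\eta=-1$ and $\eta=+1$ therefore differ by $4p_kS(\tau)/F(\tau)^2$ times
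\[
I\Big(w_-\frac{\Phi_k-h}{S}\Big)=-\int_{(0,\tau]}w_-\,dh=w(0)h(0)+\int_{(0,\tau]}h\,dw\geq p_kF(\tau),
\]
where we used the quotient rule and an integration by parts.
\end{proof}

\subsection{Proofs for Section~\ref{sec::pred}}

\begin{proof}[Proof of Theorem~\ref{thm::pred}]
Let $\nu$ be the law of $R^*$ given $D_{n_1}$. As in CPB, we compare $\hat\omega_i$ with the weight $\omega_i$ computed from the true $G$. We have $\omega_i\leq1/\epsilon$ and $\max_i|\hat\omega_i-\omega_i|\to0$ in probability. Moreover $\Esp[\omega_i\mid T_i^*,Z_i]=1$, and $T_i\wedge\tau=T_i^*\wedge\tau$ whenever $\omega_i\neq0$. Let $B$ be an interval determined by $D_{n_1}$. Given $D_{n_1}$, the average $n^{-1}\sum_i\omega_i\ind{R_i\in B}$ then has mean $\nu(B)$ and variance at most $1/(n\epsilon^2)$. Applying this to $B$ and to $\Rbb$ gives $\hat\nu(B)-\nu(B)\to0$ in probability.

Let $q_\beta$ be the $\beta$-quantile of $\nu$. For $0<\beta<1-\alpha$, take $B=(-\infty,q_\beta)$, so that $\nu(B)\leq\beta$. With probability tending to one, $\hat\nu(B)<1-\alpha$, and then $\hat q\geq q_\beta$. Hence
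\[
\Prob(R^*\leq\hat q)\geq\Prob(R^*\leq q_\beta)-o(1)\geq\beta-o(1).
\]
If $\nu$ is continuous and $1-\alpha<\beta<1$, take $B=(-\infty,q_\beta]$, so that $\nu(B)=\beta$. With probability tending to one, $\hat q\leq q_\beta$, hence $\Prob(R^*\leq\hat q)\leq\beta+o(1)$. In both cases we let $\beta$ tend to $1-\alpha$.
\end{proof}

\end{document}
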